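\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\begin{center}
\Large\bf Bounded-Velocity Control of Several Resources without a Contract
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gao, Lu, Sharma, Squillante and Bosman showed that a two-threshold policy is optimal when one resource with a bounded rate of change serves a Brownian demand. They treated several resources only under a contract that fixes the ratios of the capacities. We prove a two-threshold theorem for any number of separately controlled resources. The resources have distinct unit rewards and linear costs, serve the demand in order of reward, and, except for the first, must keep nonnegative capacities. The optimal policy is unique. Each resource has two thresholds, which depend continuously on the rest of the state and are determined by the unique classical solution of a degenerate Bellman equation. Outside finitely many hyperplanes of cost parameters, the policy is bang-bang and every switching surface lies in an explicit slab. With two resources the policy is bang-bang without this exception, and both optimal rates are nondecreasing in the demand. With three or more resources this monotonicity can fail.
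\end{abstract}

\section{Introduction}
An organization that faces uncertain demand often holds several kinds of capacity. These differ in what they earn, what they cost and how quickly they can be changed. Gao, Lu, Sharma, Squillante and Bosman~\cite{Gao} modeled this situation as a bounded-velocity control problem with Brownian demand. Their main result \cite[Theorem~1]{Gao} concerns one primary resource. Its capacity should be raised at full speed when the surplus over demand is below a threshold $L$, lowered at full speed when the surplus is above a threshold $U$, and left alone in between.

For several primary resources, those authors regard the general problem as intractable. They impose a contract under which the capacities stay in fixed proportions and share the demand in those proportions, and this makes the problem one-dimensional again. Here we drop the contract and give each resource its own control. The state is then multidimensional, while the noise acts in only one direction, so the value function can no longer be built by pasting together solutions of ordinary differential equations.

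\subsection{Motivating applications}
The applications described in \cite{Gao} include data centers with several classes of servers, and workforces made up of employees, partners and contractors. Power systems with ramp-limited generators are another example~\cite{CCM}. In each case one wants to cover a shortage with a fast resource and then release it as a slower, more profitable resource catches up. Fixed proportions forbid this, since they force all capacities to move in the same direction.

\subsection{Related work}
The bounded-velocity follower problem goes back to Bene\v{s}, Shepp and Witsenhausen~\cite{BSW}. With one-sided control and convex running cost, threshold policies are optimal for spectrally negative L\'evy processes~\cite{HPY} and, under regularity assumptions, for L\'evy processes with two-sided jumps~\cite{NPY}. Two thresholds arise in the dividend problem of \cite{CPY}. In all of these works the state is one-dimensional.

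The closest multi-resource results that we know are those of Chen, Cho and Meyn~\cite{CCM} and Cho and Meyn~\cite{CM}. They find optimal affine switching curves for generators that serve a Brownian demand. In their model only increases are rate-limited: capacity can be shed instantly, and there are no adjustment costs. Eberly and Van Mieghem~\cite{EVM} established the invest/stay/disinvest form of optimal policies for any number of factors with kinked adjustment costs, when adjustment is instantaneous. Our thresholds are the bounded-velocity counterparts of their control limits. Dianetti and Ferrari~\cite{DF} characterize the optimal singular control of one coordinate of a multidimensional diffusion, and they survey the difficulties of such characterizations.

We borrow several techniques. Bounding second differences of a value function by perturbing a control is classical~\cite{Krylov}. Our boundary inequality is a state-constraint condition in the sense of Soner~\cite{Soner}. Our formula for marginal values, and the monotone follower problem used in our counterexample, are related to the work of Karatzas and Shreve~\cite{KS}. The use of the running maximum in the proof of Theorem~\ref{thm:slab} comes from the Wiener--Hopf approach to optimal stopping~\cite{BL}. The exchange inequality behind Theorem~\ref{thm:two} is Murota's translation submodularity~\cite{Murota}, applied to sample paths.

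\subsection{Contributions}
Theorem~\ref{thm:main} extends the two-threshold theorem of \cite{Gao} to any number $n$ of resources with distinct rewards, each with its own two speed limits and two adjustment costs. It also gives uniqueness of the optimal policy and regularity of the value function up to the boundary where capacities vanish. Under an explicit generic condition on the costs, it shows that the policy is bang-bang. Theorem~\ref{thm:slab} gives closed-form bounds on the thresholds. Theorems~\ref{thm:two} and~\ref{thm:three} show that the optimal rates are monotone in the demand for all model parameters exactly when $n\le2$.

Two limitations should be noted. For $n\ge2$ we characterize and bound the thresholds, but we do not obtain them in closed form. For $n\ge3$ and nongeneric costs, we do not decide whether the optimal state can spend positive time on a switching surface.

Section~\ref{sec:model} describes the model, Sections~\ref{sec:main} and~\ref{sec:demand} state the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

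\section{Mathematical Model}\label{sec:model}
Let $W$ be the coordinate Brownian motion on Wiener space, with augmented filtration $(\mathcal F_t)$. The demand satisfies $dD(t)=b\,dt+\sigma\,dW(t)$, where $b\in\R$ and $\sigma>0$.

There are $n\ge1$ primary resources, with capacities $P_1(t),\dots,P_n(t)$. Resource $i$ earns $\cR_i$ per unit of demand served and costs $\cC_i$ per unit of capacity held. Its net-benefit is $\cN_i:=\cR_i-\cC_i$. Raising its capacity costs $\cI_i\ge0$ per unit, and lowering it costs $\cD_i\ge0$ per unit. A fully flexible secondary resource serves the remaining demand, with net-benefit $\cN_s$ per unit. We assume throughout that
\begin{equation}\label{eq:ass}
\cR_1>\dots>\cR_n,\qquad \cC_i>0,\qquad \cN_i>\cN_s\qquad(1\le i\le n).
\end{equation}
Put $\cC_{n+1}:=0$ and $\cR_{n+1}:=\cN_{n+1}:=\cN_s$, so that $\cR_n>\cR_{n+1}$. As in \cite{Gao}, $D$ and $P_1$ may take any real value. We require $P_i\ge0$ for $i\ge2$.

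The resources serve the demand in order of reward. Let
\[
X_j(t):=P_1(t)+\dots+P_j(t)-D(t)
\]
be the surplus of the best $j$ resources, and write $x^\pm:=\max\{\pm x,0\}$. Resource $1$ serves $P_1\wedge D=D-X_1^-$. Resource $i\ge2$ serves $P_i\wedge X_{i-1}^-=X_{i-1}^--X_i^-$, and the secondary resource serves $X_n^-$. Summing by parts, the net-benefit rate before adjustment costs is $\cN_1D-\sum_{j=1}^n h_j(X_j)$, where
\begin{equation}\label{eq:h}
h_j(x):=(\cC_j-\cC_{j+1})x^++(\cN_j-\cN_{j+1})x^-=(\cC_j-\cC_{j+1})x+(\cR_j-\cR_{j+1})x^- .
\end{equation}
Each $h_j$ is convex and has a kink at $0$. For $n=1$ this is the single-resource model of \cite{Gao}.

\section{Main Results: Any Number of Primary Resources}\label{sec:main}

\subsection{Problem formulation}
The state is
\[
Z(t):=\big(P_1(t)-D(t),P_2(t),\dots,P_n(t)\big)\in\cS:=\R\times[0,\infty)^{n-1}.
\]
For $y\in\cS$ we write $x_j:=y_1+\dots+y_j$, and $y_{-i}$ denotes $y$ without its $i$th coordinate. Fix finite speed limits $\theta_{\ell,i}<0<\theta_{u,i}$. A policy $P$ is \emph{admissible} from $Z(0)=y$ if it is absolutely continuous, $\dot P$ is progressively measurable, $\theta_{\ell,i}\le\dot P_i\le\theta_{u,i}$ for every $i$, and $Z$ stays in $\cS$.

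Let $\alpha>0$ be the discount rate, and put
\[
f(y):=\sum_{j=1}^nh_j(x_j),\qquad c_i(v):=\cI_iv^++\cD_iv^-.
\]
The term $\cN_1D$ is not controlled. Maximizing the expected discounted net-benefit is therefore equivalent to the problem
\begin{equation}\label{eq:V}
V(y):=\inf_{P}J(y,P),\qquad J(y,P):=\E\int_0^\infty e^{-\alpha t}\Big[f(Z(t))+\sum_{i=1}^nc_i(\dot P_i(t))\Big]dt,
\end{equation}
where the infimum is over admissible policies.

\subsection{Preliminaries}
Subscripts on $V$ and $w$ denote partial derivatives, and $e_1,\dots,e_n$ are the unit vectors. A state $y$ is \emph{$i$-interior} if $i=1$ or $y_i>0$. Since $x_1\le\dots\le x_n$, the right derivative of $f$ in $y_i$ is
\begin{equation}\label{eq:gamma}
\gamma_i(y)=\cR_k-\cN_i,\qquad k=\min\{j\ge i:x_j\ge0\},
\end{equation}
with $k=n+1$ if there is no such $j$. In particular, $\cN_s-\cN_i\le\gamma_i\le\cC_i$.

Define
\[
H_i(q):=\min_{\theta_{\ell,i}\le v\le\theta_{u,i}}\{c_i(v)+qv\}
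=\min\{0,\ \theta_{u,i}(q+\cI_i),\ \theta_{\ell,i}(q-\cD_i)\}.
\]
The Bellman equation and its boundary condition are
\begin{align}
\tfrac12\sigma^2w_{11}-bw_1-\alpha w+f+\sum_{i=1}^nH_i(w_i)&=0&&\text{on }\cS,\label{eq:HJB}\\
w_i&\le\cD_i&&\text{on }\{y_i=0\},\quad i\ge2.\label{eq:BC}
\end{align}
A \emph{classical solution} is a function $w\in C^1(\cS)$, with bounded gradient and continuous $w_{11}$, that satisfies both relations pointwise.

Some statements use the following condition on resource $i$.

\medskip
Condition (G$_i$):\quad $\cR_k-\cN_i\notin\{-\alpha\cI_i,\ \alpha\cD_i\}$ for all $k$ with $i<k\le n$.
\medskip

\noindent It excludes finitely many hyperplanes of cost parameters, and it is vacuous for $i=n$.

\subsection{The optimal policy}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and assume \eqref{eq:ass}. From every initial state there is exactly one optimal policy. There are continuous extended-real functions $L_i\le U_i$ of $y_{-i}$ such that an admissible policy is optimal if and only if, for every $i$ and almost every $(t,\omega)$,
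\begin{equation}\label{eq:rule}
\dot P_i(t)\ \begin{cases}
=\theta_{u,i}&\text{if }Z_i(t)<L_i,\\
\ge0&\text{if }Z_i(t)=L_i<U_i,\\
=0&\text{if }L_i<Z_i(t)<U_i,\\
\le0&\text{if }Z_i(t)=U_i>L_i,\\
=\theta_{\ell,i}&\text{if }Z_i(t)>U_i,
\end{cases}
\end{equation}
where $L_i$ and $U_i$ are evaluated at $Z_{-i}(t)$. Moreover, the following statements hold.
\begin{enumerate}[I.]
\item The function $V$ is the unique classical solution of \eqref{eq:HJB}--\eqref{eq:BC}. It is strictly convex, and $\nabla V$ and $V_{11}$ are Lipschitz on $\cS$. The thresholds are
\begin{equation}\label{eq:LU}
L_i(y_{-i})=\inf\{y_i:V_i(y)\ge-\cI_i\},\qquad U_i(y_{-i})=\inf\{y_i:V_i(y)\ge\cD_i\},
\end{equation}
where $y$ is restricted to $\cS$ and $\inf\emptyset=\infty$.
\item Let $y$ be $i$-interior and let $Z$ be the optimal state process from $y$. Put $\tau_1:=\infty$ and $\tau_i:=\inf\{t:P_i(t)=0\}$ for $i\ge2$. Then
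\begin{equation}\label{eq:marg}
V_i(y)=\E\Big[\int_0^{\tau_i}e^{-\alpha t}\gamma_i(Z(t))\,dt+e^{-\alpha\tau_i}\cD_i\Big].
\end{equation}
\item If (G$_i$) holds, the optimal state almost surely spends zero time at $i$-interior states with $y_i\in\{L_i,U_i\}$. If (G$_i$) holds for all $i$, the optimal policy is the unique admissible solution of the closed-loop system
\begin{equation}\label{eq:loop}
\dot P_i(t)=v_i(Z(t)),\qquad v_i(y):=\theta_{u,i}\ind{y_i<L_i(y_{-i})}+\theta_{\ell,i}\ind{y_i>U_i(y_{-i})}.
\end{equation}
\item If $\cI_i<(\cN_i-\cN_s)/\alpha$, then $L_i$ is finite and the region $\{y_i<L_i\}$ is nonempty. Otherwise resource $i$ is never increased. If $\cD_i<\cC_i/\alpha$, then $U_i$ is finite. Otherwise resource $i$ is never decreased.
\end{enumerate}
\end{theorem}

Thus every resource moves at full speed toward its own interval $[L_i,U_i]$, and the resources interact only through the positions of these intervals. By \eqref{eq:marg}, a marginal unit of resource $i$ is valued as if it were held until the resource is exhausted and then released at cost $\cD_i$.

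For $n=1$, Condition (G$_1$) is vacuous, the thresholds are constants, and \eqref{eq:HJB} is the ordinary differential equation solved in \cite{Gao}. Then \eqref{eq:loop} is the policy of \cite[Theorem~1]{Gao}. Part~IV shows that the four parameter cases distinguished there apply to each resource separately.

\subsection{Location of the thresholds}
For $\mu\in\R$, let $\lambda^+(\mu)>0>-\lambda^-(\mu)$ be the roots of $\frac12\sigma^2z^2+\mu z-\alpha=0$. Put
\[
\lambda_k^+:=\lambda^+(\theta_{u,1}+\dots+\theta_{u,k}-b),\qquad
\lambda_k^-:=\lambda^-(\theta_{\ell,1}+\dots+\theta_{\ell,k}-b).
\]

\begin{theorem}\label{thm:slab}
Assume \eqref{eq:ass}. Fix $i$ and $q\in\{-\cI_i,\cD_i\}$, and put $g_k:=\cR_k-\cN_i-\alpha q$ for $i\le k\le n+1$. Suppose that $g_i>0>g_{n+1}$. Then the following hold for $y\in\cS$ and $i\le k\le n$.
\begin{enumerate}[(a)]
\item If $g_{k+1}<0$ and $\displaystyle x_k<-\frac1{\lambda_k^+}\ln\frac{g_i-g_{k+1}}{-g_{k+1}}$, then $V_i(y)<q$.
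\item If $g_k>0$ and $\displaystyle x_k>\frac1{\lambda_k^-}\ln\frac{g_k-g_{n+1}}{g_k}$, then $V_i(y)\ge q$, with strict inequality if $y$ is $i$-interior.
\end{enumerate}
\end{theorem}

The hypothesis $g_i>0>g_{n+1}$ is the condition in Part~IV under which the corresponding action is used at all. Under (G$_i$), exactly one $k$ satisfies $g_k>0>g_{k+1}$. The switching surface, by which we mean the set of $i$-interior states with $V_i=q$, then lies in the slab between the two displayed bounds on $x_k$.

Outside this slab the decision depends on one surplus only. Resource $i$ is increased according to the sign of $X_k$, where $k$ is the last resource with $\cR_k>\cN_i-\alpha\cI_i$. It is decreased according to the sign of $X_k$, where $k$ is the last resource with $\cR_k>\cN_i+\alpha\cD_i$.

\section{Main Results: Dependence on the Demand}\label{sec:demand}
With one resource, a higher demand never lowers the optimal rate of change. We now determine how far this property extends.

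\subsection{Case 1: Two primary resources}

\begin{theorem}\label{thm:two}
Let $n=2$ and assume \eqref{eq:ass}. Each of $L_1,U_1,L_2,U_2$ is either identically infinite, or nonincreasing and $1$-Lipschitz. Whether or not (G$_1$) holds, the optimal policy is the unique admissible solution of \eqref{eq:loop}. Both rates $v_i(P_1-D,P_2)$ are nondecreasing in $D$ and nonincreasing in $P_1$ and $P_2$.
\end{theorem}

The two resources are therefore substitutes. An extra unit of one lowers the thresholds of the other by an amount between zero and one unit.

\subsection{Case 2: Three or more primary resources}

\begin{theorem}\label{thm:three}
For every $n\ge3$ there are parameters satisfying \eqref{eq:ass} and every (G$_i$), capacities $P_1,\dots,P_n\ge0$, and demand levels $D<D'$, such that
\[
v_3(P_1-D,P_2,\dots,P_n)=\theta_{u,3}>0,\qquad v_3(P_1-D',P_2,\dots,P_n)=\theta_{\ell,3}<0.
\]
\end{theorem}

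In the example, the higher demand starts a long expansion of resource~1. The added upward drift makes deep shortages rarer, and resource~3 is held to cover those shortages. It therefore loses value.

\section{Conclusions}\label{sec:concl}
When resources with distinct rewards serve a Brownian demand in order of reward, the two-threshold policy of \cite{Gao} remains optimal without a contract, provided that each pair of thresholds may depend on the rest of the state. Monotonicity in the demand holds for two resources and can fail for three. It remains open whether Condition (G$_i$) can be removed from Theorem~\ref{thm:main}.III when $n\ge3$.

\appendix
\section{Proofs of Results in Section~\ref{sec:main}}
The proof of Theorem~\ref{thm:main} has four steps. Step~1 gives existence, uniqueness and strict convexity. Step~2 gives smoothness of $V$ and Part~II. Step~3 derives the Bellman equation and verifies the policy, and Step~4 proves Part~III. Part~IV is then deduced from Theorem~\ref{thm:slab}.

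The letter $M$ denotes a constant that depends only on the model parameters and may change from line to line. We often use the fact that two Lipschitz functions of time have equal derivatives almost everywhere on the set where they agree.

\subsection{Proof of Theorem~\ref{thm:main}: Step 1}

\begin{lemma}\label{lem:occ}
Let $X(t)=x+\int_0^t\mu(s)\,ds-\sigma W(t)$, where $\mu$ is progressively measurable and $|\mu|\le\bar\mu$. Then, for all $\varepsilon>0$,
\[
\E\int_0^\infty e^{-\alpha t}\ind{|X(t)|\le\varepsilon}\,dt\le M_0\,\varepsilon,
\]
where $M_0$ depends only on $\alpha$, $\sigma$ and $\bar\mu$. In particular, $X$ almost surely spends zero time at $0$.
\end{lemma}

\begin{proof}
Define $\phi$ by $\phi(x)=0$ and $\phi'(z)=\max\{-\varepsilon,\min\{z,\varepsilon\}\}$. By the It\^o--Tanaka formula,
\[
\frac{\sigma^2}2\,\E\int_0^\infty e^{-\alpha t}\ind{|X|\le\varepsilon}dt
=\E\int_0^\infty e^{-\alpha t}[\alpha\phi(X)-\mu\phi'(X)]dt
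\le\varepsilon\,\E\int_0^\infty e^{-\alpha t}[\alpha|X-x|+\bar\mu]dt.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:convex}
From every state there is a unique optimal policy. The function $V$ is strictly convex on $\cS$, and its difference quotients in $y_i$ lie in $[(\cN_s-\cN_i)/\alpha,\ \cC_i/\alpha]$.
\end{lemma}

\begin{proof}
The admissible velocities form a nonempty, closed, bounded and convex subset of $L^2(e^{-\alpha t}dt\otimes\Prob)$. The cost is convex and continuous on this set, so it has a minimizer.

Take optimal policies from $y$ and $y'$, with surpluses $X_j$ and $X_j'$. Their average is admissible from $(y+y')/2$, and hence $V((y+y')/2)\le(V(y)+V(y'))/2$. Suppose that equality holds. Since $h_j$ has a kink at $0$ and the paths are continuous, almost surely $X_j(t)X_j'(t)\ge0$ for all $t$ and $j$.

Assume that $X_j'(s)-X_j(s)>2\eta$ with positive probability, for some $j$, $s\ge0$ and $\eta>0$. The gap $X_j'-X_j$ is Lipschitz in time with a deterministic constant. On this event it therefore exceeds $\eta$ throughout $[s,s+2\delta]$, for some deterministic $\delta>0$. Because the velocities are bounded, the Brownian increments force $X_j(s+\delta)>0$ and $X_j(s+2\delta)<-\eta$ with positive conditional probability given $\mathcal F_s$. At an intermediate time we then have $X_j=-\eta/2$ and $X_j'>0$, a contradiction.

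By symmetry, $X_j\equiv X_j'$ for every $j$. Thus $y=y'$ and the two policies coincide. This proves uniqueness and strict midpoint convexity.

Finally, a policy admissible from $y$ can be transferred to any $y'\in\cS$. Replace $Z_1$ by $Z_1+y_1'-y_1$, and $Z_i$ by $(Z_i+y_i'-y_i)^+$ for $i\ge2$. Each velocity is either kept or replaced by $0$, so the adjustment costs do not increase. Together with $\cN_s-\cN_i\le\gamma_i\le\cC_i$, this gives the bounds on the difference quotients. In particular $V$ is continuous, and hence strictly convex.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Step 2}
A downward translation of an optimal path may violate $P_i\ge0$. If the translation is reduced as the path approaches $0$, the mirror-image upward perturbation may violate the speed limit. The next lemma repairs the upward perturbation by a short delay, at a cost of order $\varepsilon^2$.

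\begin{lemma}\label{lem:pert}
Let $Z$ be optimal from $y$, and let $\varepsilon>0$ satisfy $y-\varepsilon e_i\in\cS$. Put $m\equiv\varepsilon$ if $i=1$, and $m(t):=\varepsilon\wedge\min_{s\le t}Z_i(s)$ if $i\ge2$. Then
\begin{equation}\label{eq:pert}
V(y\pm\varepsilon e_i)-V(y)\le\E\int_0^\infty e^{-\alpha t}\big[f(Z\pm me_i)-f(Z)\mp\cD_i\dot m\big]dt+M\varepsilon^2.
\end{equation}
\end{lemma}

\begin{proof}
For $i=1$, use the same velocities. Let $i\ge2$, and write $z:=Z_i$ and $\vartheta:=-\theta_{\ell,i}$.

Almost everywhere, either $\dot m=0$ or $\dot m=\dot z<0$. Hence $z-m$ is an admissible capacity starting from $y_i-\varepsilon$, and $c_i(\dot z-\dot m)=c_i(\dot z)+\cD_i\dot m$. This proves \eqref{eq:pert} with the lower signs.

For the upper signs, put
\[
Q(t):=\max_{s\le t}\,[z(s)+m(s)-\vartheta(t-s)],\qquad \bar m:=Q-z\ge m.
\]
The function $Q(t)+\vartheta t$ is the running maximum of $z(t)+m(t)+\vartheta t$. Thus $\dot Q\ge-\vartheta$, and $\dot Q\in\{-\vartheta,\dot z+\dot m\}$ almost everywhere. It follows that $-\vartheta\le\dot Q\le\dot z$. So $Q$ is admissible from $y_i+\varepsilon$, and $\bar m$ is nonincreasing. We claim that
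\begin{equation}\label{eq:delay}
\bar m(t)\le m\big((t-2\varepsilon/\vartheta)^+\big).
\end{equation}

Let $s$ be the largest maximizer in the definition of $Q(t)$. If $s=t$, then $\bar m(t)=m(t)$ and the claim holds. If $s<t$, then $z(s)\le\varepsilon$. Indeed, otherwise $m$ would be constant just after $s$, and since $z(r)+\vartheta r$ is nondecreasing in $r$, there would be a larger maximizer. Therefore $0\le Q(t)\le2\varepsilon-\vartheta(t-s)$, which gives $s\ge t-2\varepsilon/\vartheta$. Also
\[
\bar m(t)=m(s)+z(s)-z(t)-\vartheta(t-s)\le m(s).
\]
This proves \eqref{eq:delay}.

Since $m$ is nonincreasing with values in $[0,\varepsilon]$, \eqref{eq:delay} gives $\int_0^\infty(\bar m-m)\,dt\le2\varepsilon^2/\vartheta$. The running cost along $Z+\bar me_i$ therefore exceeds that along $Z+me_i$ by at most $2\cC_i\varepsilon^2/\vartheta$. The slopes of $c_i$ are at least $-\cD_i$, so the extra adjustment cost of $Q$ over $z$ is at most
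\[
-\cD_i\int_0^\infty e^{-\alpha t}d\bar m
=\cD_i\Big(\varepsilon-\alpha\int_0^\infty e^{-\alpha t}\bar m\,dt\Big)
\le\cD_i\Big(\varepsilon-\alpha\int_0^\infty e^{-\alpha t}m\,dt\Big)
=-\cD_i\int_0^\infty e^{-\alpha t}\dot m\,dt.\qedhere
\]
\end{proof}

\emph{Smoothness.} Add the two inequalities in \eqref{eq:pert}. The terms in $\dot m$ cancel. For $0\le m\le\varepsilon$ we have
\[
h_j(x+m)+h_j(x-m)-2h_j(x)\le(\cR_j-\cR_{j+1})\,\varepsilon\,\ind{|x|\le\varepsilon}.
\]
Lemma~\ref{lem:occ}, applied to each $X_j$, now gives
\[
V(y+\varepsilon e_i)+V(y-\varepsilon e_i)-2V(y)\le M\varepsilon^2.
\]
For $y$ in the interior of $\cS$ and small $a\in\R^n$, write $y\pm a=\frac1n\sum_i(y\pm na_ie_i)$. By convexity,
\[
0\le V(y+a)+V(y-a)-2V(y)\le M|a|^2.
\]
The Hessians of mollifications of $V$ are thus uniformly bounded. Hence $\nabla V$ exists and is Lipschitz in the interior of $\cS$, and it extends to a Lipschitz function on $\cS$. In particular $V\in C^1(\cS)$.

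By Lemma~\ref{lem:convex}, $V_i$ is strictly increasing in $y_i$, and
\begin{equation}\label{eq:range}
\cN_s-\cN_i\le\alpha V_i<\cC_i\quad\text{on }\cS,
\end{equation}
where the first inequality is strict at $i$-interior states.

\emph{Part II.} Divide \eqref{eq:pert} by $\varepsilon$ and let $\varepsilon\downarrow0$. Then $m(t)/\varepsilon\to\ind{t<\tau_i}$ boundedly, and
\[
-\frac1\varepsilon\int_0^\infty e^{-\alpha t}\dot m\,dt=1-\frac\alpha\varepsilon\int_0^\infty e^{-\alpha t}m\,dt\longrightarrow e^{-\alpha\tau_i}.
\]
By Lemma~\ref{lem:occ}, $f$ is affine near $Z(t)$ for almost every $(t,\omega)$. By dominated convergence, the upper signs give ``$\le$'' in \eqref{eq:marg} and the lower signs give ``$\ge$''.

\emph{The boundary condition.} Let $i\ge2$ and $y_i=0$, and define $z$ and $\vartheta$ as in Lemma~\ref{lem:pert}. The capacity $\max\{z(t),\varepsilon-\vartheta t\}$ is admissible from $\varepsilon$. Its excess over $z$ is nonincreasing and vanishes after time $\varepsilon/\vartheta$. Hence
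\[
V(y+\varepsilon e_i)-V(y)\le\cD_i\varepsilon+\cC_i\varepsilon^2/\vartheta,
\]
and $V$ satisfies \eqref{eq:BC}.

\subsection{Proof of Theorem~\ref{thm:main}: Step 3}
\emph{The Bellman equation.} For $\varepsilon>0$, the dynamic programming principle reads
\begin{equation}\label{eq:DPP}
V(y)=\inf_P\E\Big[\int_0^\varepsilon e^{-\alpha t}\Big(f(Z)+\sum_ic_i(\dot P_i)\Big)dt+e^{-\alpha\varepsilon}V(Z(\varepsilon))\Big].
\end{equation}
The inequality ``$\ge$'' follows by conditioning on the Brownian path up to time $\varepsilon$. For ``$\le$'', partition $\cS$ into countably many Borel sets of diameter at most $\delta$, and choose a point in each. After time $\varepsilon$, use the optimal policy of the chosen point, transferred to $Z(\varepsilon)$ as in Lemma~\ref{lem:convex}. This loses at most $M\delta$, and $\delta$ is arbitrary.

Fix $y_2,\dots,y_n$ and put $Z^0(t):=y-(bt+\sigma W(t))e_1$. Since $f$ and $\nabla V$ are Lipschitz, the expectation in \eqref{eq:DPP} equals
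\[
\varepsilon f(y)+e^{-\alpha\varepsilon}\E V(Z^0(\varepsilon))+\sum_i\E\int_0^\varepsilon[c_i(\dot P_i)+V_i(y)\dot P_i]\,dt+O(\varepsilon^{3/2}),
\]
uniformly in $P$ and locally uniformly in $y_1$.

For small $\varepsilon$, the infimum of the sum is $\varepsilon\sum_iH_i(V_i(y))$. Indeed, if $y$ is $i$-interior, every constant velocity within the speed limits is feasible on $[0,\varepsilon]$. If it is not, then \eqref{eq:BC} shows that the minimum defining $H_i(V_i(y))$ is attained at some $v\ge0$. Consequently
\[
\frac{\E V(Z^0(\varepsilon))-V(y)}\varepsilon\longrightarrow\alpha V(y)-f(y)-\sum_iH_i(V_i(y))
\]
locally uniformly in $y_1$. As a distribution in $y_1$, the left side tends to $\frac12\sigma^2V_{11}-bV_1$. The right side and $V_1$ are Lipschitz on $\cS$. Hence $V_{11}$ exists everywhere and is Lipschitz, and $V$ solves \eqref{eq:HJB}.

\emph{Uniqueness of the solution.} Let $w$ and $\tilde w$ be classical solutions, and let $\eta>0$. Both grow at most linearly, so $w-\tilde w-\eta|y|^2$ attains its maximum at some $y^0\in\cS$. At this point $w_{11}-\tilde w_{11}\le2\eta$. If $y^0$ is $i$-interior, then $w_i-\tilde w_i=2\eta y_i^0$. If it is not, then $w_i\le\tilde w_i\le\cD_i$, and so $H_i(w_i)\le H_i(\tilde w_i)$, because $H_i$ is nondecreasing on $(-\infty,\cD_i]$.

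Subtracting the two equations gives $(w-\tilde w)(y^0)\le M\eta(1+|y^0|)$. The maximum is therefore at most $\eta\sup_{r\ge0}[M(1+r)-r^2]$. Letting $\eta\downarrow0$ gives $w\le\tilde w$, and by symmetry $w=\tilde w$.

\emph{Verification.} Mollify $V$ by averaging over small translations into the positive orthant. Then $V$, $\nabla V$ and $V_{11}$ are approximated uniformly on $\cS$, so It\^o's formula applies to $e^{-\alpha t}V(Z(t))$ under any admissible policy. Using \eqref{eq:HJB} and the boundedness of $\nabla V$, we obtain
\[
J(y,P)-V(y)=\sum_i\E\int_0^\infty e^{-\alpha t}\big[c_i(\dot P_i)+V_i(Z)\dot P_i-H_i(V_i(Z))\big]dt.
\]
The integrands are nonnegative. Thus $P$ is optimal if and only if each $\dot P_i$ minimizes $v\mapsto c_i(v)+V_i(Z)v$ over $[\theta_{\ell,i},\theta_{u,i}]$ almost everywhere.

Define $L_i\le U_i$ by \eqref{eq:LU}. Recall that $V_i$ is continuous and strictly increasing in $y_i$. At $i$-interior states, $y_i-L_i$ therefore has the sign of $V_i+\cI_i$, and $y_i-U_i$ has the sign of $V_i-\cD_i$. At such states the minimization condition is exactly \eqref{eq:rule}. For $i\ge2$ we have $\dot P_i=0$ almost everywhere on $\{Z_i=0\}$. There, by \eqref{eq:BC}, both the minimization condition and \eqref{eq:rule} reduce to $L_i=0$. This proves the characterization of the optimal policy.

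The sign relations also show that the sets $\{L_i>a\}$, $\{L_i<a\}$, $\{U_i>a\}$ and $\{U_i<a\}$ are open for every $a$. Hence the thresholds are continuous, and Part~I is proved.

\subsection{Proof of Theorem~\ref{thm:main}: Step 4}
Assume (G$_i$). Let $Z$ be optimal, fix $q\in\{-\cI_i,\cD_i\}$, and put $Y(t):=V_i(Z(t))-q$. We must show that the times at which $Y(t)=0$ and $Z(t)$ is $i$-interior form a null set. If $\alpha q\notin(\cN_s-\cN_i,\cC_i)$, there are no such times, by \eqref{eq:range}. Otherwise, \eqref{eq:gamma} and (G$_i$) imply that $\gamma_i$ never equals $\alpha q$.

Let $A_t$ be the event that $Y(t)=0$, that $Z(t)$ is $i$-interior, and that $X_j(t)\ne0$ for all $j$. By Lemma~\ref{lem:occ}, it suffices to prove $\Prob(A_t)=0$ for almost every $t$. We first show that, as $\varepsilon\downarrow0$ along a fixed sequence,
\begin{equation}\label{eq:leave}
\liminf\ \Prob\big(Y(t+\varepsilon)\ne0\mid\mathcal F_t\big)>0\qquad\text{a.s.\ on }A_t.
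\end{equation}

Since $V_{11}$ is Lipschitz, the quotients $[V(\cdot+\delta e_i)-V]/\delta$ have uniformly bounded second derivatives in $y_1$. Their uniform limit $V_i$ is therefore differentiable in $y_1$, with a derivative that is $M$-Lipschitz in $y_1$. Let $\beta$ be this derivative at $Z(t)$, and put $\Delta:=W(t+\varepsilon)-W(t)$. We have $Z(t+\varepsilon)=Z(t)-\sigma\Delta e_1+O(\varepsilon)$, and $V_i$ is Lipschitz. So on $A_t$,
\begin{equation}\label{eq:taylor}
|Y(t+\varepsilon)+\beta\sigma\Delta|\le M(\varepsilon+\Delta^2).
\end{equation}
Where $\beta\ne0$, this shows that the conditional probability in \eqref{eq:leave} tends to $1$.

Where $\beta=0$, \eqref{eq:taylor} gives $\E[Y(t+\varepsilon)^2\mid\mathcal F_t]\le M\varepsilon^2$. We next compute the conditional mean. Given the Brownian path up to a fixed time, the continuation of the optimal policy satisfies \eqref{eq:rule}, so it is optimal from the state reached. We may thus apply \eqref{eq:marg} at times $t$ and $t+\varepsilon$. When $i=1$ or $Z_i(t)>|\theta_{\ell,i}|\varepsilon$, this yields
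\[
Y(t)=\E\Big[\int_0^\varepsilon e^{-\alpha s}\big(\gamma_i(Z(t+s))-\alpha q\big)ds+e^{-\alpha\varepsilon}Y(t+\varepsilon)\Bigm|\mathcal F_t\Big].
\]
On $A_t$ the function $\gamma_i$ is constant near $Z(t)$. Hence, on $A_t$,
\[
\varepsilon^{-1}\E[Y(t+\varepsilon)\mid\mathcal F_t]\longrightarrow\alpha q-\gamma_i(Z(t))\ne0.
\]
Where $\beta=0$, the Cauchy--Schwarz inequality gives
\[
\E[Y(t+\varepsilon)\mid\mathcal F_t]^2\le M\varepsilon^2\,\Prob\big(Y(t+\varepsilon)\ne0\mid\mathcal F_t\big).
\]
This completes the proof of \eqref{eq:leave}.

On the other hand, translation is continuous in $L^1$. For every path and every $N$, the Lebesgue measure of $\{t\le N:Y(t)=0\ne Y(t+\varepsilon)\}$ therefore tends to $0$. It follows that
\[
\int_0^N\Prob\big(A_t\cap\{Y(t+\varepsilon)\ne0\}\big)\,dt\longrightarrow0.
\]
Fatou's lemma, applied first in $t$ and then in $\omega$, together with \eqref{eq:leave}, gives $\Prob(A_t)=0$ for almost every $t$.

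If this holds for every $i$ and both values of $q$, then \eqref{eq:rule} shows that the optimal policy solves \eqref{eq:loop}. Here we use again that $\dot P_i=0$ and $L_i=0$ almost everywhere on $\{Z_i=0\}$, for $i\ge2$. Conversely, every admissible solution of \eqref{eq:loop} satisfies \eqref{eq:rule}, so it is the optimal policy. This proves Part~III.

\subsection{Proof of Theorem~\ref{thm:slab} and Theorem~\ref{thm:main}.IV}
Let $T$ be exponential with rate $\alpha$ and independent of $W$. We use the Wiener--Hopf factorization of Brownian motion \cite[Chapter~6]{Kyp} in the following form.

\medskip
\noindent(WH)\quad If $B(t)=x+\mu t-\sigma W(t)$, then $\max_{[0,T]}B-x$ and $\max_{[0,T]}B-B(T)$ are independent and exponential, with rates $\lambda^+(\mu)$ and $\lambda^-(\mu)$ respectively.
\medskip

Let $Z$ be optimal from $y$.

(a) The translate $Z+\varepsilon e_i$ is admissible from $y+\varepsilon e_i$, so $\alpha V_i(y)\le\E\gamma_i(Z(T))$. By \eqref{eq:gamma}, $\gamma_i-\alpha q$ is at most $g_{k+1}$ where the $k$th surplus is negative, and at most $g_i$ everywhere. Comparing $X_k$ with the Brownian motion of largest feasible drift, (WH) gives $\Prob(X_k(T)\ge0)\le e^{\lambda_k^+x_k}$. Thus
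\[
\alpha(V_i(y)-q)\le g_{k+1}+(g_i-g_{k+1})e^{\lambda_k^+x_k}<0.
\]

(b) First let $y$ be $i$-interior. Put
\[
B(t):=x_k+(\theta_{\ell,1}+\dots+\theta_{\ell,k}-b)t-\sigma W(t),\qquad
\psi(x):=g_k\ind{x\ge0}+g_{n+1}\ind{x<0}.
\]
Then $B\le X_k$, and so $\gamma_i(Z)-\alpha q\ge\psi(B)$. Since $\cD_i\ge q$, formula \eqref{eq:marg} gives
\[
\alpha(V_i(y)-q)\ge\E\psi(B(T))-\E\big[\ind{\tau_i<T}\psi(B(T))\big].
\]
Let $\hat\psi(x):=\E\psi(x-\mathcal E)$, where $\mathcal E$ is exponential with rate $\lambda_k^-$. This function is nondecreasing, and
\[
\hat\psi(x_k)=g_k-(g_k-g_{n+1})e^{-\lambda_k^-x_k}>0.
\]
By (WH), the strong Markov property and the lack of memory of $T$, the lower bound for $\alpha(V_i(y)-q)$ equals
\[
\E\Big[\hat\psi\big(\max_{[0,T]}B\big)-\ind{\tau_i<T}\,\hat\psi\big(\max_{[\tau_i,T]}B\big)\Big]\ge\hat\psi(x_k)\,\Prob(T\le\tau_i)>0.
\]
At states that are not $i$-interior, $V_i\ge q$ follows by continuity. This proves Theorem~\ref{thm:slab}.

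It remains to prove Part~IV. If $\alpha\cI_i\ge\cN_i-\cN_s$, then \eqref{eq:range} gives $y_i>L_i$ at every $i$-interior state, so $\dot P_i\le0$. If $\alpha\cD_i\ge\cC_i$, then \eqref{eq:range} gives $U_i\equiv\infty$, so $\dot P_i\ge0$.

In each of the two opposite cases, $g_i>0>g_{n+1}$ for the corresponding $q$. Part~(b) with $k=i$ shows that $V_i>q$ for large $y_i$. Part~(a) with $k=n$ shows that $V_i<q$ for sufficiently negative $y_1$. The threshold is therefore finite, and the region below it is nonempty. \qed

\section{Proofs of Results in Section~\ref{sec:demand}}

\subsection{Proof of Theorem~\ref{thm:two}}
Fix $\rho\ge0$ and put $\phi(a):=(a-\rho)^+$. For $y,y'\in\cS$ define
\[
d=d(y,y'):=\big(\phi(y_1-y_1'),\ -\phi(y_2'-y_2)\big).
\]
Each $d_i$ lies between $0$ and $y_i-y_i'$, so $y-d$ and $y'+d$ belong to $\cS$. Since $\phi$ is nondecreasing and $1$-Lipschitz, $d_1+d_2$ lies between $0$ and $x_2-x_2'$. Convexity of $h_1$ and $h_2$ gives
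\[
f(y-d)+f(y'+d)\le f(y)+f(y').
\]

Let $Z$ and $Z'$ be optimal from $y$ and $y'$, and consider $Z-d(Z,Z')$ and $Z'+d(Z,Z')$. In each coordinate and at almost every time, the two velocities are either kept or exchanged. The new policies are thus admissible, and their total adjustment cost is unchanged. Hence
\[
V(y-d)+V(y'+d)\le V(y)+V(y').
\]
For $z\in\cS$ and $\varepsilon,\delta>0$, apply this with the following three choices of $(y,y',\rho)$:
\[
(z+\delta e_1+\varepsilon e_2,\ z,\ 0),\qquad
(z+(\varepsilon+\delta)e_1,\ z+\varepsilon e_2,\ \varepsilon),\qquad
(z+\varepsilon e_1,\ z+(\varepsilon+\delta)e_2,\ \varepsilon).
\]
They give $d=\delta e_1$, $d=\delta e_1$ and $d=-\delta e_2$ respectively. The first shows that $V$ is supermodular. In the other two, divide by $\delta$ and let $\delta\downarrow0$. Together these yield
\begin{equation}\label{eq:subst}
V_i(z)\le V_i(z+\varepsilon e_j)\le V_i(z+\varepsilon e_i),\qquad\{i,j\}=\{1,2\}.
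\end{equation}
By \eqref{eq:LU}, each threshold $F$ then satisfies $F(a+\varepsilon)\le F(a)\le F(a+\varepsilon)+\varepsilon$. This is the first assertion.

If $F\in\{L_1,U_1\}$ is finite, then $Z_1-F(Z_2)$ is the sum of $-\sigma W$ and an adapted Lipschitz process. By Lemma~\ref{lem:occ}, it spends zero time at $0$. Condition (G$_2$) is vacuous, so Step~4 applies to resource~2. The last paragraph of Step~4 now gives the second assertion.

Finally, $v_i=\theta_{u,i}\ind{V_i<-\cI_i}+\theta_{\ell,i}\ind{V_i>\cD_i}$ is a nonincreasing function of $V_i$. By \eqref{eq:subst}, $V_i$ is nondecreasing in both coordinates. This gives the third assertion. \qed

\subsection{Proof of Theorem~\ref{thm:three}}
First let $n=3$. Any positive choice of the coefficients of $x^+$ and $x^-$ in \eqref{eq:h} comes from parameters that satisfy \eqref{eq:ass}. Take $b=0$, $\sigma^2=2$, $\alpha=6$, and
\begin{gather*}
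h_1(x)=\Lambda|x|,\qquad h_2(x)=2|x|,\qquad h_3(x)=x^++3x^-,\qquad \cI_2=\cD_2=\cI_3=\cD_3=0,\\
[\theta_{\ell,1},\theta_{u,1}]=[-4,4],\qquad[\theta_{\ell,2},\theta_{u,2}]=[-1/\eta,1],\qquad[\theta_{\ell,3},\theta_{u,3}]=[-\eta,\eta].
\end{gather*}
The constants $\Lambda$, $\cI_1$ and $\cD_1$ will depend on a large number $K$, and $\eta>0$ will be chosen last. As before, $T$ is an independent exponential time with rate $\alpha$.

\medskip
\emph{(i) Resource 1.} Put
\[
\varphi_-(x):=\Prob(x-\sigma W(T)\ge0),\qquad\varphi_+(x):=\Prob(x+4T-\sigma W(T)\ge0).
\]
Both functions are positive and increasing, and tend to $0$ as $x\to-\infty$. Given $K>0$, let $\kappa:=\varphi_-(-2K)$, and choose $K'>0$ with $\varphi_+(-K')\le\kappa/4$. Set
\[
\Lambda:=12/\kappa,\qquad\alpha\cI_1:=\Lambda(1-\kappa),\qquad\alpha\cD_1:=\cC_1=\Lambda+3.
\]

By Theorem~\ref{thm:main}.IV, the optimal policy has $0\le\dot P_1\le4$. Hence $\Prob(X_1(T)\ge0)$ lies between $\varphi_-(y_1)$ and $\varphi_+(y_1)$. By \eqref{eq:marg},
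\[
\alpha(V_1(y)+\cI_1)=\Lambda\big(2\Prob(X_1(T)\ge0)-\kappa\big)+\E\gamma_2(Z(T)),
\]
and $|\gamma_2|\le5$. This expression is at least $7$ when $y_1\ge-2K$, and at most $-1$ when $y_1\le-K'$. So, for every $\eta$, resource~1 is idle while $X_1\ge-2K$ and grows at rate $4$ while $X_1\le-K'$.

Let $y_2:=K+K'+1$ and $p_0:=1/6$, and consider the states
\[
y^{\rm low}:=(-K,\ y_2,\ p_0),\qquad y^{\rm high}:=(-K-K',\ y_2,\ p_0).
\]
They arise from the capacities $(0,y_2,p_0)$ with demands $K$ and $K+K'$. In both, $x_2\ge1$.

Fix one of these states. Let $\nu:=0$ for $y^{\rm low}$ and $\nu:=4$ for $y^{\rm high}$, and let $P_1$ be the optimal first capacity from that state. Define
\[
\xi(t):=P_1(t)-P_1(0)-\nu t,\qquad\zeta:=5T+\sigma\max_{[0,T]}|W|,\qquad\epsilon_K:=\E[\zeta\ind{\zeta\ge K}].
\]
On $\{\zeta<K\}$, the process $X_1$ stays within $K$ of its starting point up to time $T$, so $\xi(T)=0$. Also $|\xi(T)|\le4T\le\zeta$. Hence $\E|\xi(T)|\le\epsilon_K$, and $\epsilon_K\to0$ as $K\to\infty$.

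Keep this $P_1$ fixed. For $p>0$, let $\Phi(p)$ be the infimum of $\E[h_2(X_2(T))+h_3(X_3(T))]$ over admissible $P_2,P_3$ starting from $y_2,p$. The policy $P_1$ is feasible for every $p$ and optimal for $p_0$. Therefore
\begin{equation}\label{eq:env}
\alpha\big[V(y_1,y_2,p)-V(y_1,y_2,p_0)\big]\le\Phi(p)-\Phi(p_0).
\end{equation}

\medskip
\emph{(ii) A monotone follower problem.} Fix $p>0$. The function $g(x):=h_2(x)+h_3(x+p)$ is convex and $5$-Lipschitz. Put
\[
B(t):=x_2+(\nu+1)t-\sigma W(t),\qquad r:=\lambda^-(\nu+1).
\]
Then $r^2-(\nu+1)r-6=0$, so $r=3$ for $y^{\rm low}$ and $r=6$ for $y^{\rm high}$. Define
\[
u:=\frac1r\ln\frac{4(1+e^{-rp})}3\in(0,1),\qquad R^*(t):=\max_{[0,t]}B-u\ge0,\qquad X^*:=B-R^*.
\]
The process $X^*$ starts at $u$ and is reflected downward at $u$. By (WH), $u-X^*(T)$ is exponential with rate $r$. Since $g(x)=3x+p+4x^-+4(x+p)^-$, direct integration gives
\[
\E g'(X^*(T))=3-4(1+e^{-rp})e^{-ru}=0,\qquad
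\E g(X^*(T))=p+\frac3r\ln\frac{4(1+e^{-rp})}3=:\Psi_r(p).
\]

We claim that every adapted nondecreasing process $R$ with $R(0)=0$ and bounded velocity satisfies
\begin{equation}\label{eq:follower}
\E g(B(T)-R(T))\ge\Psi_r(p).
\end{equation}
For $x\le u$, let $G(x)$ be the expectation of $g'$ at time $T$ for the reflected process started at $x$. Reflection preserves the order of starting points, so $G\le G(u)=0$. By convexity, Fubini's theorem and the strong Markov property,
\[
\E g(B(T)-R(T))-\Psi_r(p)\ge\E\big[g'(X^*(T))(R^*-R)(T)\big]
=\E\int_{[0,\infty)}e^{-\alpha t}G(X^*(t))\,d(R^*-R)(t),
\]
where $dR^*$ has an atom of size $R^*(0)$ at time $0$. The measure $dR^*$ is carried by $\{X^*=u\}$, where $G$ vanishes, and $-G\,dR\ge0$. This proves \eqref{eq:follower}.

\medskip
\emph{(iii) Comparison of $\Phi$ and $\Psi_r$.} For admissible $P_2,P_3$, the process $R(t):=y_2+t-P_2(t)$ is nondecreasing. Moreover $X_2=B-R+\xi$ and $|X_3(t)-X_2(t)-p|\le\eta t$. By \eqref{eq:follower},
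\begin{equation}\label{eq:lower}
\Phi(p)\ge\Psi_r(p)-5\epsilon_K-3\eta/\alpha.
\end{equation}

For the reverse bound, put
\[
R^\eta(t):=\min\Big\{t/\eta,\ \min_{s\le t}\,[R^*(s)+(t-s)/\eta]\Big\}.
\]
This process is adapted, nondecreasing and $1/\eta$-Lipschitz, and it starts at $0$. For $t>0$ it increases to $R^*(t)$ as $\eta\downarrow0$. The capacities $P_2(t):=(y_2+t-R^\eta(t))^+$ and $P_3\equiv p$ are admissible. At time $T$, taking the positive part changes $P_2$ by at most
\[
(R^*(T)-y_2)^+\le(y_1+\zeta)^+\le(\zeta-K)^+.
\]
Consequently
\begin{equation}\label{eq:upper}
\limsup_{\eta\downarrow0}\Phi(p)\le\Psi_r(p)+10\epsilon_K.
\end{equation}

\medskip
\emph{(iv) Conclusion.} We have
\[
\Psi_r'(p)=\frac{1-2e^{-rp}}{1+e^{-rp}}.
\]
Since $2e^{-1}<1<2e^{-1/2}$, it follows that $\Psi_3'(p_0)<0<\Psi_6'(p_0)$. Choose $\delta\in(0,p_0)$ such that
\[
\Psi_3(p_0+\delta)<\Psi_3(p_0),\qquad\Psi_6(p_0-\delta)<\Psi_6(p_0).
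\]
Now take $K$ large and then $\eta$ small. By \eqref{eq:env}, \eqref{eq:lower} and \eqref{eq:upper},
\[
V(y^{\rm low}+\delta e_3)<V(y^{\rm low}),\qquad V(y^{\rm high}-\delta e_3)<V(y^{\rm high}).
\]
Convexity gives $V_3(y^{\rm low})<0<V_3(y^{\rm high})$. Since $\cI_3=\cD_3=0$, this means that $v_3(y^{\rm low})=\theta_{u,3}$ and $v_3(y^{\rm high})=\theta_{\ell,3}$.

We next check the conditions (G$_i$). For $k=i+1,\dots,4$, the values of $\cR_k-\cN_i$ are
\[
3-\Lambda,\ -1-\Lambda,\ -5-\Lambda\quad(i=1),\qquad -1,\ -5\quad(i=2),\qquad -3\quad(i=3).
\]
They differ from $-\alpha\cI_1=12-\Lambda$ and $\alpha\cD_1=\Lambda+3$ when $i=1$, and from $0$ when $i=2,3$.

For $n>3$, add resources $j\ge4$ with zero initial capacity, arbitrary speed limits, $\cI_j=\cD_j=1$ and $h_j(x)=\varepsilon|x|$. Keep $h_1,h_2,h_3$ and the speed limits and adjustment costs of the first three resources. The added costs are nonnegative, and they are $O(\varepsilon)$ if the new resources stay idle. The value at each of the four states compared above therefore converges to its three-resource value as $\varepsilon\downarrow0$. For small $\varepsilon$, the two strict inequalities persist and every (G$_i$) holds. \qed

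\begin{thebibliography}{99}
\bibitem{BSW} V.~E. Bene\v{s}, L.~A. Shepp and H.~S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics} 4 (1980), 39--83.
\bibitem{BL} S. Boyarchenko and S. Levendorski\u{\i}. \emph{Irreversible Decisions under Uncertainty}. Springer, 2007.
\bibitem{CCM} M. Chen, I.-K. Cho and S.~P. Meyn. Reliability by design in distributed power transmission networks. \emph{Automatica} 42 (2006), 1267--1281.
\bibitem{CM} I.-K. Cho and S.~P. Meyn. A dynamic newsboy model for optimal reserve management in electricity markets. Preprint.
\bibitem{CPY} I. Czarna, J.~L. P\'erez and K. Yamazaki. Optimality of multi-refraction dividend strategies in the dual model. arXiv:1803.06038.
\bibitem{DF} J. Dianetti and G. Ferrari. Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls. arXiv:2103.08487.
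\bibitem{EVM} J.~C. Eberly and J.~A. Van Mieghem. Multi-factor dynamic investment under uncertainty. \emph{J. Econom. Theory} 75 (1997), 345--387.
\bibitem{Gao} X. Gao, Y. Lu, M. Sharma, M.~S. Squillante and J.~W. Bosman. Bounded-velocity stochastic control for dynamic resource allocation. arXiv:1801.01221.
\bibitem{HPY} D. Hern\'andez-Hern\'andez, J.~L. P\'erez and K. Yamazaki. Optimality of refraction strategies for spectrally negative L\'evy processes. arXiv:1504.03496.
\bibitem{KS} I. Karatzas and S.~E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22 (1984), 856--877.
\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{Kyp} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd edition. Springer, 2014.
\bibitem{Murota} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
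\bibitem{NPY} K. Noba, J.~L. P\'erez and K. Yamazaki. Refraction strategies in stochastic control: optimality for a general L\'evy process model. arXiv:2308.08183.
\bibitem{Soner} H.~M. Soner. Optimal control with state-space constraint I. \emph{SIAM J. Control Optim.} 24 (1986), 552--561.
\end{thebibliography}

\end{document}
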